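# Consistency and a sharp Lavrentiev threshold for the strong-form loss of physics-informed neural networks for the $p$-Laplace equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard physics-informed neural network (PINN) minimizes an $L^q$ norm of the pointwise residual. For the $p$-Laplace equation, Choi, Ko and Kwon showed that this problem can be stiff near a critical point of the solution. We ask whether its infimum is zero at all. In the plane we give a complete answer. The infimum over tanh networks vanishes for all data if and only if $p\ge2$, or $1<p<2$ and
$$q\le q_*(p):=\frac{6-p+\sqrt{p^2+12p-12}}{2(2-p)}.$$
For $q>q_*$ the infimum is positive even on a disc with zero source and boundary value $x_1x_2$, and the loss tends to infinity along every sequence of networks converging to the solution. In every dimension, we prove that the infimum of the usual $L^2$ loss is zero, and that a threshold of order $1/(2-p)$ exists for $p$ slightly below $2$.

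## 1 Introduction

The convergence analysis of a PINN has two parts. A stability estimate shows that a small loss implies a small error, and an approximation theorem shows that some network has a small loss. For linear equations the second part follows from universal approximation, because the residual is continuous in a Sobolev norm in which networks are dense [25, 28].

The $p$-Laplacian is different. For $p>2$ solutions need not be twice differentiable, and for $p<2$ the coefficient $|\nabla v|^{p-2}$ is infinite at the critical points of the network. Choi, Ko and Kwon [7, Theorem 3.3] gave a one-dimensional example in which a small $L^2$ residual forces large curvature. They then replaced the strong residual by a dual norm. Other work on this equation proves convergence under the assumption that the residual tends to zero [3], or uses a different variational formulation [12]. To our knowledge, it has not been asked whether the stiffness in [7] can become an actual obstruction:

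*Can smooth networks always drive the strong residual of the $p$-Laplace equation to zero?*

We study this for all $L^q$ residuals, since large $q$ has been recommended for nonlinear problems on grounds of stability [27]. Residual minimization is known to fail for stationary conservation laws with shocks [11]. The failure found here concerns a strictly convex elliptic problem with a $C^2$ solution.

The closest analytic result is Lewis's theorem that, for $p\neq2$, a nonconstant real analytic $p$-harmonic function in the plane has no critical point [17]. Our negative result determines the norms in which this rigidity survives a perturbation of the equation. In the positive direction, critical points of planar $p$-harmonic functions have been smoothed with control of the $W^{1,p}$ norm [23, 29]. What is needed here is control of the $p$-Laplacian itself. The main contributions are the following.

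1. **Consistency in all dimensions.** The infimum of the $L^2$ loss is zero for every $p$ and all data. For $p\ge2$ this holds for every finite $q$ (Theorem 3.4).
2. **The sharp threshold in the plane.** For $p<2$ the infimum is zero for all data exactly when $q\le q_*(p)$, endpoint included (Theorem 4.6). Above the threshold we find the optimal rate at which the residual diverges (Proposition 4.5).
3. **A threshold in higher dimensions.** For $p$ slightly below $2$, the transition occurs at $q\approx1/(2-p)$ in every dimension (Theorem 5.2).

Section 2 collects the tools. Sections 3, 4 and 5 prove these three results, and Section 6 concludes.

## 2 Preliminary

### 2.1 Notations and auxiliary results

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain, $1<p<\infty$ and $1\le q<\infty$. Positive constants $c,C$ may change from line to line, and $a\approx b$ means $ca\le b\le Ca$. We write $S_v=|\nabla v|^{p-2}\nabla v$ and $\Delta_pv=\operatorname{div}S_v$. We use the following known results.

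**Theorem 2.1 (Interior regularity).** *Let $u$ be a weak solution of $-\Delta_pu=f$.*

1. *If $q>d$ and $\|S_u\|_{L^1(B_2)}+\|f\|_{L^q(B_2)}\le1$, then $\|\nabla u\|_{C^{0,\mu}(B_1)}\le C$, where $\mu>0$ and $C$ depend on $d,p,q$* [9, 18, 19, 26].
2. *If $f$ is bounded, then $S_u\in W^{1,2}_{\rm loc}$* [8].
3. *If $f$ is bounded and $p>2$, then $\nabla u\in C^{0,1/(p-1)}_{\rm loc}$* ([1] *for $d=2$,* [16] *for all $d$*).

Part (1) is usually stated with $\|\nabla u\|_{L^p}$, and the exponent is lowered by the standard interpolation argument. If $f$ is smooth, then $u$ is smooth and satisfies Schauder estimates where $\nabla u\ne0$. The computer-assisted preprint [16] is needed only for the case $d\ge3$, $p>2$, $q>2$ of Theorem 3.4.

For smooth $v$, we compute $\Delta_pv$ pointwise where $\nabla v\neq0$, as a PINN does, and set it to zero elsewhere. No singular part is lost in this way.

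**Lemma 2.2.** *If $v\in C^\infty$ and the pointwise $\Delta_pv$ is locally integrable, then it equals the distributional one.*

*Proof.* Let $\chi$ be smooth, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Then
$$\operatorname{div}\big(\chi(|\nabla v|/\epsilon)S_v\big)=\chi(|\nabla v|/\epsilon)\Delta_pv+O\big(\epsilon^{p-2}|D^2v|\mathbf 1_{\{|\nabla v|<2\epsilon\}}\big).$$
Restrict $\varphi=\partial_jv$ to a coordinate segment of length $\epsilon^{1/k}$, and let $P$ be its Taylor polynomial of degree $k-1$. Then $\sup|\varphi-P|+\int|\varphi'-P'|\le C\epsilon$. Since $P$ has at most $k$ intervals of monotonicity, $\int_{\{|\varphi|<2\epsilon\}}|\varphi'|\le C\epsilon$. Summing over segments and using Fubini's theorem, the error term is $O(\epsilon^{p-1-1/k})$ in $L^1_{\rm loc}$. Take $k>1/(p-1)$ and let $\epsilon\to0$. ∎

### 2.2 Neural networks

Let $\mathcal N$ be the class of feed-forward tanh networks of all widths and depths. Those with one hidden layer form a linear space $\mathcal N_1$, which is dense in $C^m(\overline B)$ for every $m$ and every ball $B$ [24, Theorem 4.1].

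**Definition 2.3.** A function $v$ is *tame at $z$* if it is smooth near $z$ and one of the following holds:

- $\nabla v(z)\ne0$;
- $v-v(z)$ has a first nonzero Taylor term $P$ at $z$, its degree $m$ satisfies $(m-1)(p-1)>1$, and $\nabla P$ vanishes only at the origin.

**Lemma 2.4.** *If $v$ is tame at every point of $\overline\Omega$, there are $v_n\in\mathcal N_1$ such that $v_n\to v$ in $C^1(\overline\Omega)$ and $\Delta_pv_n\to\Delta_pv$ uniformly on $\overline\Omega$.*

*Proof.* There are finitely many critical points $z\in\overline\Omega$. Let $m_z$ be their degrees, and let $m\ge2$ bound them all. The map taking a network to its $m$-jets at these points is linear on $\mathcal N_1$ with dense range, so it has a linear right inverse. After a correction by this inverse, we obtain $v_n\to v$ in $C^{m+1}$ near $\overline\Omega$, with the same $m$-jets as $v$ at every $z$.

Near $z$ we have $|\nabla v|\approx|x-z|^{m_z-1}$ and $|D^2v|\le C|x-z|^{m_z-2}$. The corresponding derivatives of $v_n-v$ are bounded by $o(1)$ times these powers. Hence $|\Delta_pv_n-\Delta_pv|\le o(1)|x-z|^{(m_z-1)(p-1)-1}$. Away from the critical points the convergence is clear. ∎

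### 2.3 Overview of the $p$-Laplace equation

We consider
$$-\Delta_pu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.\tag{2.1}$$
The weak solution $u^*\in W^{1,p}(\Omega)$ depends continuously on $(f,g)\in W^{-1,p'}(\Omega)\times W^{1-1/p,p}(\partial\Omega)$; see the proof of [7, Proposition 4.4].

For the rest of this section let $d=2$ and $p\ne2$. There is no nonzero homogeneous $p$-harmonic polynomial of degree at least two [17]. For a $p$-harmonic function $h$, the map $h_{x_1}-ih_{x_2}$ is quasiregular [5, 20]. Thus it is a holomorphic function of a quasiconformal homeomorphism. If $h$ is nonconstant, each critical point is isolated and has a multiplicity $N\ge1$, and $\nabla h$ has index $-N$ there.

Let $\lambda_N>1$ be the positive root of $\lambda^2+(p-2)\lambda=(p-1)(1+1/N)^2$, and put
$$\alpha_N=\frac1{\lambda_N-1},\qquad\beta_N=(p-1)\alpha_N.$$
Both sequences increase strictly, and
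$$\beta_1=\frac{p+\sqrt{p^2+12p-12}}6,\qquad q_*(p)=\frac2{1-\beta_1}\quad(1<p<2).$$
Part (1) below is due to Iwaniec and Manfredi [13] and Aronsson [2]. We recall the hodograph proof because it also gives part (2). A related Liouville theorem appears in [14].

**Lemma 2.5.** *Let $h$ be nonconstant and $p$-harmonic in a planar domain.*

1. *Near a critical point $z$ of multiplicity $N$, we have $|\nabla h|\approx|x-z|^{\alpha_N}$. In a suitable neighborhood of $z$, the set $\{h\ne h(z)\}$ has $2N+2$ components, all accumulating at $z$.*
2. *If $h$ is entire and $|\nabla h(x)|\le|x|^\sigma$ for all $x$, where $\sigma>0$, then $\sigma=\alpha_N$ for some $N$.*

*Proof.* (1) Let $z=0$. Near $0$ we have $\nabla h=\bar\zeta^N$ with $\zeta$ quasiconformal, so $\nabla h$ is locally injective off $0$. This implies $\det D^2h\neq0$ off $0$. Otherwise the equation would give $D^2h=0$ at a point where $h$ is analytic. The first nonlinear Taylor term there would be harmonic after a linear change of variables and of degree at least three, contradicting local injectivity.

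Write $\nabla h=te^{i\phi}$ with $\phi\in\mathbb R/2\pi N\mathbb Z$. Then $(t,\phi)$ are smooth coordinates, and $x$ has winding number $-1$ about $0$ as $\phi$ runs through a period. The Legendre transform $\psi=x\cdot\nabla h-h$ satisfies
$$\psi_{tt}+(p-1)\big(t^{-1}\psi_t+t^{-2}\psi_{\phi\phi}\big)=0,\qquad x=e^{i\phi}\big(\psi_t+it^{-1}\psi_\phi\big).$$
Its Fourier modes are $t^\lambda\cos\omega$, where $\omega=j\phi/N+\text{const}$, $j\ge0$, and $\lambda^2+(p-2)\lambda=(p-1)j^2/N^2$. Since $x\to0$ as $t\to0$, all nonconstant modes have $\lambda>1$. The smallest such $\lambda$ dominates, also after differentiation, so
$$x=ct^{\lambda-1}e^{i\phi}\big(\lambda\cos\omega-i\tfrac jN\sin\omega+o(1)\big).$$
This curve has winding number $N-j$. Hence $j=N+1$, $\lambda=\lambda_N$ and $|x|\approx t^{\lambda_N-1}$. Also $h=t\psi_t-\psi=h(0)+c(\lambda-1)t^\lambda(\cos\omega+o(1))$, with convergence in $C^1$ with respect to $\phi$. This gives the $2N+2$ components.

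(2) Write $h_{x_1}-ih_{x_2}=P\circ\chi$, with $P$ entire and $\chi:\mathbb C\to\mathbb C$ quasiconformal. Since $\chi^{-1}$ grows at most polynomially, $P$ is a polynomial, say of degree $M$. The same coordinates, with $M$ in place of $N$, are available near infinity. There $|x|\to\infty$ and $|x|\le Ct^C$ as $t\to\infty$. So there is a largest $\lambda$, it exceeds $1$, and its mode dominates. The winding number again gives $|\nabla h|\approx|x|^{\alpha_M}$. The origin is a critical point of multiplicity $N\le M$, and therefore $\sigma\le\alpha_N\le\alpha_M\le\sigma$. ∎

## 3 Consistency of the strong-form loss

### 3.1 The loss and a reduction

For $f\in L^q(\Omega)$ and $g\in W^{1-1/p,p}(\partial\Omega)$, with $\gamma$ the trace operator, define
$$\mathcal L_q(v)=\|\Delta_pv+f\|_{L^q(\Omega)}+\|\gamma v-g\|_{W^{1-1/p,p}(\partial\Omega)}.$$
We call $\mathcal L_q$ *consistent* if $\inf_{\mathcal N}\mathcal L_q=0$ for all such data. We call the data *regular* if $f$ is a nonzero polynomial and $u^*$ extends to a solution $u$ of $-\Delta_pu=f$ on a neighborhood $D$ of $\overline\Omega$.

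**Lemma 3.1.** *If $\inf_{\mathcal N}\mathcal L_q=0$ for all regular data, then $\mathcal L_s$ is consistent for $1\le s\le q$.*

*Proof.* The infimum is Lipschitz in $(f,g)$. By Hölder's inequality, it therefore suffices to show that regular data are dense. Take $f$ to be a nonzero polynomial, and extend $u^*$ to $G\in W^{1,p}(\mathbb R^d)$. Let $D_k$ be the $1/k$-neighborhood of $\Omega$, and let $u_k$ minimize $J(w)=\int_{D_1}(\frac1p|\nabla w|^p-fw)$ over $G+W_0^{1,p}(D_k)$.

Then $J(u_k)\le J(G)$. Since $\Omega$ is Lipschitz, every weak limit of $u_k$ lies in $G+W^{1,p}_0(\Omega)$, where $G$ is the unique minimizer. Thus $u_k\rightharpoonup G$ and $J(u_k)\to J(G)$. By uniform convexity the convergence is strong, and $\gamma u_k\to g$. ∎

For regular data we write $S=S_u$. Shrinking $D$, we assume that $D$ is bounded and $S\in C(\overline D)\cap W^{1,2}(D)$. We fix $r_0\in(0,1)$ with $5r_0<\operatorname{dist}(\Omega,\partial D)$. Since $DS=0$, and hence $f=0$, almost everywhere on $\{S=0\}$, this set is null. Consequently,
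$$|\{x\in D:|S(x)|\le t\}|\to0\quad\text{as }t\to0.\tag{3.1}$$

### 3.2 Smoothing near the critical set

For $p<2$, a nondegenerate critical point makes the residual unbounded. The following lemma flattens such a point.

**Lemma 3.2.** *Let $w\in C^\infty(\overline B_1)$ satisfy $\nabla w(0)=0$, $|\nabla w(x)|\ge a|x|$ and $|D^2w|\le b$, where $a>0$. Then there is a tame function $\tilde w$, equal to $w$ near $\partial B_1$, with $|\nabla\tilde w|+|\Delta_p\tilde w|\le C(a,b,d,p)$.*

*Proof.* Choose an integer $k\geq1$ with $(4k+1)(p-1)>1$. Let $\vartheta$ be smooth and nondecreasing on $[0,1]$, equal to $t^{2k}$ near $0$ and to $1$ near $1$. Put $\tilde w(x)=w(\vartheta(|x|)x)$. The differential of the inner map has singular values comparable to $|x|^{2k}$. Hence $|\nabla\tilde w|\approx|x|^{4k+1}$ and $|D^2\tilde w|\le C|x|^{4k}$. These bounds give tameness, with $m=4k+2$, and the estimate. ∎

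The next proposition replaces $u$ by a tame function where the flux is small. It assumes nothing about the structure of the critical set.

**Proposition 3.3.** *Let the data be regular, $K\ge2$ and $0<\tau\le r_0$. Let $E\subset\overline\Omega\cap\{|S|\le\tau\}$ be compact, and set*
$$\rho(x)=\min\{\tau,\operatorname{dist}(x,\{|S|\ge K\tau\})\},\qquad G=E\cup\{|S|>\tau\}.$$
*There are a finite union $V\subset\{|S|<2\tau\}$ of balls $B_r(y)$, with $y\in E$ and $r\le\rho(y)/2$, and a function $v$ that is tame on $G$, such that*
$$v-u\in C_c^1(V),\qquad\|v-u\|_{C^1}\le C\tau^{\frac1{p-1}},\qquad|\Delta_pv+f|\le C\tau/\rho\ \text{ on }G\cap V.$$
*The constant $C$ is independent of $\tau$ and $E$.*

*Proof.* Put $\epsilon=\tau^{1/(p-1)}$. For $y\in E$, the function $u(y+\rho(y)x)/(\epsilon\rho(y))$ has flux at most $K$ in $B_1$, and its source is bounded in $C^1$. By Theorem 2.1(1), for small $\theta$,
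$$\operatorname{osc}_{B_{6\theta\rho(y)}(y)}\nabla u\le C\theta^\mu\epsilon.\tag{3.2}$$

*Step 1: smoothing.* Take a maximal family of balls $B^j=B_{r_j}(y_j)$, with $y_j\in E$ and $r_j=\theta\rho(y_j)$, such that the $\frac13B^j$ are disjoint. Since $\rho$ is $1$-Lipschitz and positive on $E$, the family is finite and covers $E$. Each $6B^j$ meets fewer than $L=L(d)$ of the other balls $6B^i$, and intersecting balls have radii within a factor of two.

Put $V=\bigcup5B^j$. Choose $\chi_j\in C_c^\infty(5B^j)$ with $\sum\chi_j=1$ on $\bigcup4B^j$ and $|D^k\chi_j|\le C(d,k)r_j^{-k}$. With $\ell_j$ the affine Taylor polynomial of $u$ at $y_j$, set
$$w=u+\sum_j\chi_j(\ell_j-u).$$
By (3.2), we can fix $\theta$ so that $|\nabla(w-u)|\le\epsilon/4$ everywhere, and so that $\operatorname{osc}\nabla u\le\epsilon/4$ and $|S|<2\tau$ on each $6B^j$. Write
$$w^{(j)}(x)=\frac{w(y_j+r_jx)-w(y_j)}{\epsilon r_j}.$$
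On $4B^j$ we have $w=\ell_j+\sum_i\chi_i(\ell_i-\ell_j)$. So the $w^{(j)}$ are smooth and bounded in $C^3(B_4)$ by a constant $b$.

*Step 2: uniform nondegeneracy.* We use the coloring scheme from Donaldson's quantitative transversality argument [10]. Let
$$\mathfrak m(\varphi)=\min_{\overline B_3}\big(|\nabla\varphi|+s_{\min}(D^2\varphi)\big),$$
where $s_{\min}$ is the least singular value. For $\eta>0$, the function $\varphi\mapsto\max_{|\xi|\le\eta}\mathfrak m(\varphi+\xi\cdot x)$ is continuous on $C^2(\overline B_3)$, and it is positive by Sard's theorem. By compactness it is at least some $c(\eta)>0$ whenever $\|\varphi\|_{C^3(B_4)}\le b+1$.

Divide the indices into $L$ classes, in each of which the $6B^j$ are disjoint. Fix $\omega\in C_c^\infty(B_4)$ equal to $1$ near $\overline B_3$. At stage $i=1,\dots,L$, for each $j$ in class $i$, add
$$\epsilon\,\omega\big((x-y_j)/r_j\big)\,\xi_j\cdot(x-y_j),\qquad|\xi_j|\le\eta_i,$$
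with $\xi_j$ chosen so that the $j$-th rescaling has $\mathfrak m\ge c(\eta_i)$. Stage $i$ changes every rescaling by at most $C\eta_i$ in $C^3(B_4)$. Choose $\eta_1$ small, and $\eta_{i+1}$ much smaller than both $\eta_i$ and $c(\eta_i)$. The resulting function $w_1$ satisfies
$$|\nabla(w_1-u)|\le\epsilon/2,\qquad\|w_1^{(j)}\|_{C^3(B_4)}\le b+1,\qquad\mathfrak m(w_1^{(j)})\ge c.$$

*Step 3: flattening.* By the inverse function theorem, there are uniform constants $s\in(0,\frac14)$ and $c'>0$ with the following properties.

- If $z\in B_2$ is a critical point of $w_1^{(j)}$, then $|\nabla w_1^{(j)}|\ge c'|x-z|$ in $B_{2s}(z)$.
- At points of $B_1$ at distance at least $s/2$ from all such $z$, we have $|\nabla w_1^{(j)}|\ge c'$.

For each critical point $z$ of $w_1$ in $\bigcup2B^j$, choose $j$ with $z\in2B^j$. The balls $B_{sr_j}(z)$ are disjoint. Apply Lemma 3.2, rescaled, in each of them, and call the result $v$.

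In these balls and in the rest of $\bigcup B^j\supset E$, the function $v$ is tame and $|\Delta_pv|\le C\tau/r_j$. At any other point $x\in G\cap5B^j$ we have $|\nabla u(x)|>\epsilon$, so $|\nabla u|\approx\epsilon$ on $6B^j$. Schauder estimates give $|D^2u(x)|\le C\epsilon/r_j$. Hence $|\nabla v(x)|\approx\epsilon$ and $|D^2v(x)|\le C\epsilon/r_j$, and the same conclusions hold. Finally, $r_j\approx\rho$ on $5B^j$ and $|f|\le C\le C\tau/\rho$. The $C^1$ bound follows from the construction. ∎

We can now prove the first main result.

**Theorem 3.4 (Consistency).** *There is $c_d>0$ such that $\mathcal L_q$ is consistent in the following cases:*

1. *$p\ge2$ and $q<\infty$;*
2. *$1<p<2$ and $q\le\max\{2,\ c_d\frac{p-1}{2-p}\}$.*

*Proof.* By Lemma 3.1 we may assume that the data are regular and $q\ge2$. It suffices to find $C_0\ge1$ and $0\le m\in L^q(\Omega)$ such that
$$|S(y)|\le C_0|S(x)|+m(x)|x-y|\qquad\text{for a.e. }x\in\Omega\text{ and all }y\in B_{r_0}(x).\tag{3.3}$$
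Indeed, apply Proposition 3.3 with $K=2C_0+1$ and $E=\overline\Omega\cap\{|S|\le\tau\}$. If $|S(x)|<2\tau$ and $\rho(x)<\tau$, then (3.3) gives $\tau\le m(x)\rho(x)$. By (3.1),
$$\|\Delta_pv+f\|_{L^q(\Omega)}^q\le C\int_{\Omega\cap\{|S|<2\tau\}}(1+m)^q\to0\quad\text{as }\tau\to0.$$
The trace theorem and Lemma 2.4 then give $\inf_{\mathcal N}\mathcal L_q=0$.

Condition (3.3) holds if $S\in W^{1,q}_{\rm loc}(D)$. In that case Theorem 2.1(1) and the pointwise Poincaré inequality give
$$\sup_{B_r(x)}|S|\le\frac C{r^d}\int_{B_{2r}(x)}|S|+Cr\le C|S(x)|+Cr\big(1+\mathcal M|DS|(x)\big),$$
where $\mathcal M$ is the maximal function over radii at most $2r_0$. By Theorem 2.1(2), this settles $q=2$ for every $p$.

(Case $p\ge2$) Theorem 2.1(3), or the smoothness of $u$ when $p=2$, gives (3.3) with constant $m$.

(Case $1<p<2$) We use a Calderón–Zygmund perturbation argument, as in [21]. Let $\nu=\nabla u/|\nabla u|$. Almost everywhere,
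$$\big(I+\tfrac{2-p}{p-1}\nu\otimes\nu\big)DS=|\nabla u|^{p-2}D^2u,$$
which is symmetric. So the skew part of $DS$ is a linear function of $DS$ of norm at most $\frac{2-p}{p-1}$, while $\operatorname{div}S=-f$.

The derivative of a compactly supported field is recovered from its trace and skew part by second-order Riesz transforms. Their $L^s$ norms are at most $C(d)s$ for $s\ge2$. For a cutoff $\chi$, the matrix $X=D(\chi S)\in L^2$ therefore solves $X=\mathcal KX+Y$, where $Y\in L^2\cap L^q$ and $\mathcal K$ is linear with norm at most $C(d)q\frac{2-p}{p-1}$ on both spaces. If this is less than $1$, the Neumann series shows that $X\in L^q$. ∎

**Corollary 3.5.** *If $p\ge2d/(d+2)$, every sequence of networks minimizing $\mathcal L_2$ converges to $u^*$ in $W^{1,p}(\Omega)$.*

*Proof.* The loss tends to zero and $L^2\hookrightarrow W^{-1,p'}$. Apply Lemma 2.2 and continuous dependence on the data. ∎

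## 4 The critical exponent in the plane

In this section $1<p<2$, and $d=2$ except in Proposition 4.4.

### 4.1 Consistency up to the critical exponent

At a simple critical point of a $p$-harmonic function, smoothing at a single scale $s$ costs $s^{\beta_1-1+2/q}$ in $L^q$. This does not tend to zero for $q=q_*$. We therefore first damp the function slowly over many scales.

**Lemma 4.1.** *Let $h$ be $p$-harmonic with a critical point of multiplicity $N$ at $0$. Suppose that $q>1$ and $q(1-\beta_N)\le2$. For every $\eta>0$ and all small $r$, there is a tame function $v$ on $B_r$ with*
$$v-h\in C_c^1(B_r),\qquad\|v-h\|_{C^1}+\|\Delta_pv\|_{L^q(B_r)}\le\eta.$$

*Proof.* Let $h(0)=0$, $\alpha=\alpha_N$ and $\beta=\beta_N$. Lemma 2.5 and Schauder estimates on annuli give $|\nabla h|\approx|x|^\alpha$ and $|D^kh|\le C_k|x|^{\alpha+1-k}$. Let $\ell\ge0$ be smooth, with $\ell(t)=0$ for $t\le1$ and $\ell(t)=t-2$ for $t\ge3$. For small $\delta>0$, put
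$$w=ah,\qquad a(x)=\exp\big(-\delta\,\ell(\log(r/|x|))\big)\approx(|x|/r)^\delta.$$
Then $\nabla w=a(\nabla h+O(\delta|x|^\alpha))$ and $D^2w=a(D^2h+O(\delta|x|^{\alpha-1}))$. Since $\Delta_ph=0$, it follows that $|\Delta_pw|\le C\delta a^{p-1}|x|^{\beta-1}$. Hence, for small $r$,
$$\int_{B_r}|\Delta_pw|^q\le C\delta^q\int_0^r(t/r)^{\delta(p-1)q}\,\frac{dt}t\le C\delta^{q-1},\qquad\|w-h\|_{C^1}\le Cr^\alpha.$$
Fix $r$ and $\delta$ so that both are small.

It remains to treat the origin. On $\{\frac12<|x|<3\}$, the functions $w_s(x)=s^{-1-\alpha-\delta}w(sx)$ are bounded in every $C^k$, and their gradients are bounded away from zero. Along a sequence $s\to0$, they converge smoothly to some $w_0$. A cutoff, Sard's theorem and Lemma 3.2 give a tame function $W$ on $B_3$ that equals $w_0$ for $|x|\ge1$.

Let $\chi$ be smooth, vanish near $\overline B_1$ and equal $1$ outside $B_2$. For small $s$ in the sequence, $W+\chi(w_s-w_0)$ is tame, equals $w_s$ outside $B_2$, and has uniformly bounded gradient and $p$-Laplacian. Scale it back and use it in place of $w$ in $B_{2s}$. This changes $w$ by $O(s^{\alpha+\delta})$ in $C^1$. The residual in $L^q(B_{2s})$ is $O(s^{\delta(p-1)+\beta-1+2/q})$, which tends to zero. ∎

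The next lemma extends this to solutions whose source is small relative to their flux. It is essential that the cost is linear in the size of the source.

**Lemma 4.2.** *Let $q=q_*$. There is $c_0>0$ with the following property. Suppose that $-\Delta_pu=f$ in $B_4$, with $f$ smooth, and that for some $0<\eta\le c_0$,*
$$\sup_{B_1}|S_u|=1,\qquad\sup_{B_4}|S_u|\le4,\qquad|S_u(0)|\le\eta,\qquad\|f\|_{C^1(B_4)}\le\eta.$$
*Then there are $t\ge c_0$, a component $U$ of $\{|S_u|<t\}$ with $B_{c_0}\subset U\Subset B_1$, and a function $v$ that is tame on $U$, such that*
$$v-u\in C_c^1(U),\qquad\|v-u\|_{C^1}\le1,\qquad\|\Delta_pv+f\|_{L^q(U)}\le\eta/c_0.$$

*Proof.* Otherwise there are counterexamples $(u_n,f_n,\eta_n)$ for $c_0=1/n$, with $u_n(0)=0$. A subsequence converges in $C^1(\overline B_3)$ to a nonconstant $p$-harmonic function $h$ with $\nabla h(0)=0$.

Choose $s<1$ so that $0$ is the only critical point of $h$ in $\overline B_s$. Put $t=\frac12\min_{\partial B_s}|S_h|$, and choose $b>0$ with $|S_h|<t/2$ on $\overline B_{4b}$. For large $n$, a component $U_n$ of $\{|S_{u_n}|<t\}$ satisfies $B_{4b}\subset U_n\subset B_s$.

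Let $h_n$ be $p$-harmonic in $B_2$ with $w_n=u_n-h_n\in W_0^{1,p}(B_2)$. Monotonicity and Hölder's inequality [7, Lemmas 4.1 and 4.2] give
$$\|\nabla w_n\|_{L^p}^2\le C\big\||\nabla u_n|+|\nabla h_n|\big\|_{L^p}^{2-p}\int_{B_2}f_nw_n\le C\eta_n\|\nabla w_n\|_{L^p}.$$
Thus $\|w_n\|_{W^{1,p}}\le C\eta_n$, and $h_n\to h$ in $C^1(\overline B_1)$.

On $\{b<|x|<4b\}$, the gradients of $u_n$ and $h_n$ converge uniformly to the nonvanishing field $\nabla h$. Both sequences are therefore locally bounded in $C^{2,1/2}$ there. It follows that $-\operatorname{div}(A_n\nabla w_n)=f_n$ with $A_n$ uniformly elliptic and locally bounded in $C^{1,1/2}$. Schauder estimates yield $\|w_n\|_{C^2(B_{3b}\setminus B_{2b})}\le C\eta_n$.

Take $\chi\in C_c^\infty(B_{3b})$ equal to $1$ on $B_{2b}$. The function $u_n-\chi w_n$ has residual $O(\eta_n)$. Its critical points in $U_n$ are those of $h_n$ in $B_b$, which are finite in number. Since $q_*(1-\beta_N)\le2$ for all $N$, Lemma 4.1 makes the function tame at a total cost of at most $\eta_n$. All constants are independent of $n$, which is a contradiction. ∎

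**Proposition 4.3.** *$\mathcal L_q$ is consistent for $q\le q_*$.*

*Proof.* Let $q=q_*$, let the data be regular, and put $C_f=1+\|f\|_{C^1(D)}$. Fix a large $\Lambda$ and let $\tau\le r_0$. Call $x\in\overline\Omega$ *steep* if
$$|S(x)|\le\tau\qquad\text{and}\qquad\sup_{B_\tau(x)}|S|\ge\Lambda\tau.$$

*Step 1: steep points.* For a steep point $x$, choose $r\in[\tau,4r_0]$ maximizing $r^{-1}\sup_{B_r(x)}|S|$, and put $M=\sup_{B_r(x)}|S|$. Then $M\ge\Lambda r$, so $r\le\|S\|_\infty/\Lambda\le r_0$. By maximality, $\sup_{B_{4r}(x)}|S|\le4M$. Lemma 4.2 thus applies to $u(x+r\,\cdot)/(rM^{1/(p-1)})$, with $\eta=C_fr/M\le C_f/\Lambda$.

Scaling back, we obtain a component $U\ni x$ of a set $\{|S|<t\}$, with $t\ge c_0\Lambda\tau>2\tau$. We also obtain a modification $v$ of $u$, compactly supported in $U$ and tame on $U$, such that
$$\|v-u\|_{C^1}\le C,\qquad\int_U|\Delta_pv+f|^q\le(C_f/c_0)^qr^2\le C|U|.$$
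Here $C$ is independent of $\Lambda$ and $\tau$. Since $U\subset B_r(x)$, we have $|S|\le\tau+\omega_\Lambda$ on $U$, where $\omega_\Lambda\to0$ as $\Lambda\to\infty$ by uniform continuity.

The steep points form a compact set, so finitely many sets $U$ cover them. Components of sublevel sets of one function are nested or disjoint. Keeping only the maximal ones, we may assume that they are disjoint.

*Step 2: the remaining points.* Apply Proposition 3.3 with $K=\Lambda$ and
$$E=\big(\overline\Omega\cap\{|S|\le\tau\}\big)\setminus\bigcup U.$$
No point of $E$ is steep, so $\rho=\tau$ on $E$ and $\rho\ge\tau/2$ on $V$. Each ball of $V$ is connected, lies in $\{|S|<2\tau\}$, and has its center outside every $U$. It is therefore disjoint from every $U$.

Performing all the modifications together gives a function $v$ that is tame on $\overline\Omega$ and satisfies
$$\|\Delta_pv+f\|^q_{L^q(\Omega)}+\|v-u\|_{W^{1,p}(\Omega)}^p\le C\,|\{|S|\le\tau+\omega_\Lambda\}|+C(\Lambda)\,|\{|S|<2\tau\}|.$$
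Let $\tau\to0$ and then $\Lambda\to\infty$. The result follows from (3.1) and Lemmas 2.4 and 3.1. ∎

### 4.2 The gap above the critical exponent

The obstruction is an estimate that holds for smooth functions and fails for weak solutions. In any dimension, call $\sigma>0$ *nonresonant* if both of the following hold:

- (a) every entire $p$-harmonic function with $|\nabla h(x)|\le|x|^\sigma$ for all $x$ is constant;
- (b) no nonzero homogeneous $p$-harmonic polynomial has degree in $[2,1+\sigma]$.

**Proposition 4.4.** *Let $d\ge2$, and let $\sigma$ be nonresonant with $\sigma(p-1)\le1-d/q$. Then every $v\in C^\infty(\overline B_R)$ with $\nabla v(0)=0$ satisfies, for $0<r\le R$,*
$$\sup_{B_r}|\nabla v|\le C\Big(\frac rR\Big)^\sigma\Big(\sup_{B_R}|\nabla v|+\big(R^{1-d/q}\|\Delta_pv\|_{L^q(B_R)}\big)^{\frac1{p-1}}\Big),$$
*where $C$ depends only on $d,p,q,\sigma$.*

*Proof.* By scaling, assume that $R=1$ and that the last factor is at most $1$.

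We first show that $|\nabla v|=o(|x|^\sigma)$. Otherwise the first nonzero Taylor term $P$ of $v-v(0)$ has degree $m\in[2,1+\sigma]$. By (b) and Lemma 2.2, there is a point at which $\nabla P\neq0$ and $\Delta_pP\ne0$. So $|\Delta_pv|\ge c|x|^{(m-1)(p-1)-1}\ge c|x|^{-d/q}$ near the vertex of an open cone. This contradicts $\Delta_pv\in L^q$.

Consequently $r^{-\sigma}\sup_{B_r}|\nabla v|$ attains its maximum on $(0,1]$. Suppose that for a sequence $v_n$ these maxima $A_n$, attained at $r_n$, tend to infinity. Then $r_n\to0$. The functions
$$h_n(x)=\frac{v_n(r_nx)-v_n(0)}{A_nr_n^{1+\sigma}}$$
satisfy $|\nabla h_n|\le|x|^\sigma$ on $B_{1/r_n}$ and $\sup_{B_1}|\nabla h_n|=1$. Moreover,
$$\|\Delta_ph_n\|_{L^q(B_{1/r_n})}\le A_n^{1-p}r_n^{1-d/q-\sigma(p-1)}\to0.$$
By Lemma 2.2 and Theorem 2.1(1), a subsequence converges in $C^1_{\rm loc}$ to a function that violates (a). ∎

**Proposition 4.5 (Accuracy forces a large residual).** *Let $h$ be $p$-harmonic with a critical point of multiplicity $N$ at $0\in\mathbb R^2$, and let $q(1-\beta_N)>2$. For every small disc $B$ about $0$, there are $c,\epsilon_0>0$ such that, for all $v\in C^\infty(B)$ and $0<\epsilon\le\epsilon_0$,*
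$$\|\nabla v-\nabla h\|_{L^\infty(B)}\le\epsilon\quad\Longrightarrow\quad\|\Delta_pv\|_{L^q(B)}\ge c\,\epsilon^{-(1-\beta_N-2/q)/\alpha_N}.$$
*The exponent is optimal.*

*Proof.* Choose $\sigma\in(\alpha_N,\alpha_{N+1})$ with $\sigma(p-1)\le1-2/q$. It is nonresonant by Lemma 2.5(2) and Lewis's theorem.

Let $|\nabla h|\ge c_1|x|^{\alpha_N}$ on $B$, and define $s$ by $c_1s^{\alpha_N}=2\epsilon$. On $\partial B_s$, the field $\nabla v$ has length at least $\epsilon$ and degree $-N$. Hence $v$ has a critical point $z\in B_s$. Apply Proposition 4.4 at $z$ with $r=2s$ and $R=2Ls$, where $L\ge1$ and $\epsilon$ is small depending on $L$. Since $\sup_{B_R(z)}|\nabla v|\le CL^{\alpha_N}\epsilon$, we obtain
$$\epsilon\le CL^{\alpha_N-\sigma}\epsilon+C\big((Ls)^{1-2/q}\|\Delta_pv\|_{L^q(B)}\big)^{\frac1{p-1}}.$$
Fixing $L$ large and absorbing the first term proves the bound.

For optimality, apply the second half of the proof of Lemma 4.1 with $\delta=0$. It gives smooth functions with gradient error $O(s^{\alpha_N})$ and residual $O(s^{\beta_N-1+2/q})$ along a sequence $s\to0$. ∎

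We arrive at the second main result.

**Theorem 4.6 (Sharp threshold).** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and $1<p<2$. Then $\mathcal L_q$ is consistent if and only if $q\le q_*(p)$. For $q>q_*(p)$, there are data with $f=0$ for which:*

1. *$\|\Delta_pv_n\|_{L^q(\Omega)}\to\infty$ whenever $v_n\in C^\infty(\Omega)$ and $v_n\to u^*$ in $W^{1,p}(\Omega)$;*
2. *the infimum of $\mathcal L_q$ over $C^\infty(\Omega)\cap W^{1,p}(\Omega)$, and hence over $\mathcal N$, is positive.*

*On a disc centered at the origin, one may take $g=x_1x_2$.*

*Proof.* Sufficiency is Proposition 4.3. For the rest, translate so that $0\in\Omega$. Let $h$ be $p$-harmonic in a disc about $0$ containing $\Omega$, with boundary value $x_1x_2$, and take $u^*=h|_\Omega$.

By uniqueness, $h$ is odd in each variable, so $\nabla h(0)=0$. By the strong maximum principle, $h$ vanishes only on the two axes. Lemma 2.5(1) shows that the origin has multiplicity one.

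If (1) failed, a subsequence would have bounded residual. By Lemma 2.2 and Theorem 2.1(1), it would converge in $C^1_{\rm loc}(\Omega)$. This contradicts Proposition 4.5, since $q(1-\beta_1)>2$. Finally, $\mathcal L_q(v_n)\to0$ would imply $v_n\to u^*$ in $W^{1,p}(\Omega)$ by continuous dependence, so (1) implies (2). ∎

**Remark 4.7.** This solution belongs to $C^2(\Omega)$ [13] and has zero loss. The theorem is thus a Lavrentiev gap between $C^2$, the regularity class used for the strong loss in [7], and $C^\infty$. Part (1) is the analogue of the repulsion property of Ball and Mizel [4]. Since the infimum is Lipschitz in $(f,g)$, the gap persists on an open set of data. The threshold tends to $3$ as $p\to1$, and $q_*(3/2)\approx7.37$.

**Remark 4.8.** For $q\ge2/(2-p)$, a single interior critical point with nonzero Hessian makes the loss infinite, by the Taylor argument in Proposition 4.4. We always have $q_*>2/(2-p)$. In the range between these two values, the loss is consistent only through networks whose Hessians vanish exactly at all their interior critical points.

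## 5 The gap in higher dimensions

Let $d\ge2$ and $p=2-\varepsilon$ with $\varepsilon>0$ small. In place of the hodograph method, we follow the quadratic part of a solution across scales. This device was used for $p>2$ by Lee and Lee [15] and Oh [22] to bound the gradient from above. Here we need a bound from below.

If $h$ is $p$-harmonic, then $\nabla h$ is a $C^1$ function of $S_h$. By Theorem 2.1, $h\in W^{2,2}_{\rm loc}$ and
$$\Delta h=\varepsilon T(h)\quad\text{a.e.},\qquad T(h)=\frac{\nabla h\cdot D^2h\,\nabla h}{|\nabla h|^2},$$
with $T(h)=0$ on the critical set. The coefficients of this equation are within $\varepsilon$ of the identity, so interior $W^{2,2d}$ estimates hold uniformly for small $\varepsilon$ [6]. This gives the following compactness property.

**(C)** If $\varepsilon_n\to0$ and the corresponding solutions are bounded in $L^2$, then a subsequence converges in $C^1_{\rm loc}\cap W^{2,2}_{\rm loc}$ to a harmonic function.

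Write $H(r)=(|B_r|^{-1}\int_{B_r}|\nabla h|^2)^{1/2}$.

**Lemma 5.1.** *There are $\kappa,\delta,\varepsilon_0\in(0,1)$, depending only on $d$, with the following property. If $\varepsilon\le\varepsilon_0$, $h$ is $p$-harmonic in $B_1$, $\nabla h(0)=0$ and $0<H(1)\le(2+\delta)H(\frac12)$, then*
$$\liminf_{r\to0}r^{-1-\kappa\varepsilon}H(r)>0.$$

*Proof. Step 1: closeness to a quadratic at every scale.* For a harmonic function with $\nabla h(0)=0$, we have $H(r)^2=\sum_{j\ge1}c_jr^{2j}$ with $c_j\ge0$. Thus $H(\frac12)^2\le H(1)H(\frac14)$, with equality only if at most one $c_j$ is nonzero.

Fix $\delta\in(0,1)$. For small $\varepsilon$, the hypotheses imply $H(\frac12)\le(2+\delta)H(\frac14)$. Otherwise, normalizing $H(\frac12)=1$ and using (C), we would reach the equality case with $2^j=2+\delta$, which is impossible. By induction, $H(R)\le(2+\delta)H(R/2)$ for all dyadic $R\le1$.

A harmonic function with $\nabla h(0)=0$ and $H(1)\le2H(\frac12)$ is a quadratic form plus a constant. Let $\mathcal Q$ be the compact set of harmonic quadratic forms with $H(1)=1$. By (C), choosing first $\delta$ and then $\varepsilon_0$ small, we can make all the functions
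$$h_r(x)=\frac{h(rx)-h(0)}{rH(r)},\qquad0<r\le\tfrac12,$$
as close to $\mathcal Q$ as we wish in $C^1(\overline B_1)\cap W^{2,2}(B_1)$.

*Step 2: evolution of the quadratic part.* Let $\Pi$ be the $L^2(\partial B_1)$ projection onto harmonic quadratic forms. Put $w=r^{-2}h(r\,\cdot)$ and $Q_r=\Pi w$. Green's formula gives
$$\frac r2\frac d{dr}\int_{\partial B_1}Q_r^2=\int_{\partial B_1}(x\cdot\nabla w-2w)Q_r=\int_{B_1}Q_r\Delta w.$$
Therefore
$$r\frac d{dr}\log\|Q_r\|_{L^2(\partial B_1)}=\varepsilon\,\Gamma(h_r),\qquad\Gamma(w)=\frac{\int_{B_1}(\Pi w)T(w)}{\int_{\partial B_1}(\Pi w)^2}.\tag{5.1}$$
The functional $\Gamma$ is continuous in $C^1\cap W^{2,2}$ at each $Q\in\mathcal Q$, since $\nabla Q\ne0$ almost everywhere.

Write $Q=\frac12x\cdot Ax$, and let $\mathbb E$ denote standard Gaussian expectation. Polar coordinates give $\Gamma(Q)=\mathbb E[QT(Q)]/\mathbb EQ^2$. The values of $T(Q)$ lie between the extreme eigenvalues of $A$. With $|A|$ the Frobenius norm, they therefore differ from a constant by at most $|A|/\sqrt2=(\mathbb EQ^2)^{1/2}$. Since $\mathbb EQ=0$,
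$$\Gamma(Q)\le\frac{\mathbb E|Q|}{(\mathbb EQ^2)^{1/2}}<1.$$
By compactness, $\Gamma\le\kappa$ on a neighborhood of $\mathcal Q$ for some $\kappa\in(0,1)$. Step 1 and (5.1) then give $\|Q_r\|\ge(2r)^{\kappa\varepsilon}\|Q_{1/2}\|>0$. Finally, $\|Q_r\|\le CH(r)/r$ by the trace and Poincaré inequalities. ∎

**Theorem 5.2 (Gap in every dimension).** *There are $C_d>0$ and $p_0=p_0(\Omega)<2$ such that, for $p_0<p<2$ and $q\ge C_d/(2-p)$, conclusions (1) and (2) of Theorem 4.6 hold for some data with $f=0$. Together with Theorem 3.4, this gives*
$$\sup\{q:\mathcal L_q\text{ is consistent}\}\approx\frac1{2-p}\qquad\text{as }p\uparrow2.$$

*Proof.* Put $\kappa'=(1+\kappa)/2$, $\sigma=1+\kappa'\varepsilon$ and $C_d=d/(1-\kappa')$. Then $\sigma(p-1)\le1-d/q$.

We check that $\sigma$ is nonresonant for small $\varepsilon$. In (b), only degree two occurs. If $\frac12x\cdot Ax$ is $p$-harmonic, then $(\operatorname{tr}A)A^2=\varepsilon A^3$. For $A\ne0$, all nonzero eigenvalues would equal $\operatorname{tr}A/\varepsilon$, so $\operatorname{rank}A=\varepsilon$, which is impossible.

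A function violating (a) can be rescaled so that $\sup_{B_1}|\nabla h|=1$ and $|\nabla h|\le2|x|^\sigma$. If such functions existed along a sequence $\varepsilon\to0$, then by (C) a subsequence would converge, up to constants, to a nonzero harmonic quadratic form. They would eventually satisfy the hypotheses of Lemma 5.1, contradicting $\sigma>1+\kappa\varepsilon$.

After a translation and dilation, assume that $B_{3s}\subset\Omega\subset B_1$. Fix a nondegenerate harmonic quadratic form $Q$, and let $u^*$ be $p$-harmonic in $B_2$ with boundary value $Q$. As $\varepsilon\to0$, these functions are bounded in $L^\infty\cap W^{1,3/2}(B_2)$, by the maximum principle and minimality. So they converge to $Q$ in $C^1_{\rm loc}(B_2)$ by (C).

For small $\varepsilon$, the field $\nabla u^*$ thus has degree $\pm1$ on $\partial B_s$. All critical points $z\in\overline B_s$ tend to $0$ with $\varepsilon$, so Lemma 5.1 applies to $u^*(z+\cdot)$ at each of them.

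Suppose that smooth functions $v_n$ converge to $u^*$ in $W^{1,p}(\Omega)$, with $\Delta_pv_n$ bounded in $L^q$. They converge in $C^1_{\rm loc}$, so for large $n$ they have critical points $z_n\in B_s$. Along a subsequence, $z_n\to z$. Passing to the limit in Proposition 4.4 gives $|\nabla u^*(x)|\le C|x-z|^\sigma$ near $z$, which contradicts Lemma 5.1. This proves (1), and (2) follows as before. ∎

## 6 Conclusion

For the $L^2$ loss, the stiffness observed in [7] never prevents the infimum from being zero, and one hidden layer suffices. For $p<2$ and a stronger residual norm, it can. A saddle point cannot be removed by a small perturbation, and an $L^q$ bound on the residual forces a smooth function to be flatter there than the solution is. In the plane, this conflict occurs exactly when $q>q_*(p)$, regardless of the width, depth or choice of smooth activation.

The results concern the population loss and give no rate in terms of network size. For $d\ge3$, the exact threshold remains open, as does the existence of a gap when $p$ is far below $2$.
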